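# The cost of a common solution: optimal bounds for monotone variational inequalities with a side condition in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many operator evaluations are needed to solve a monotone variational inequality together with a side condition that some solution satisfies. Let $Q(\varepsilon)$ be the classical cost of reaching gap $\varepsilon$ on a ball of radius $D$, for operators with Lipschitz part $L$, bounded part $M$ and noise of bounded variance. Allow an error $\delta$ in the side condition, where $120\varepsilon/(LD+M)\le\delta\le D/400$. In every infinite-dimensional smooth, 2-uniformly convex Banach space, the worst-case cost has the exact order $Q(\varepsilon\delta/D)$. The lower bound holds for randomized methods and a single known linear inequality. The upper bound holds for known convex side conditions and, with exact evaluations, for fixed points of $(k,0)$-demigeneralized mappings with $k\le0$. For convex-concave saddle problems on product sets, a known convex side constraint leaves the cost at $O(1+Q(\varepsilon))$. Thus, when $\delta$ is of order $\varepsilon$, general monotone problems are quadratically harder than saddle problems.

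*Key words and phrases:* variational inequality, common solution, demigeneralized mapping, equilibrium selection, oracle complexity.

## 1. Introduction

Let $E$ be a real Banach space and $C$ a nonempty closed convex subset of the ball of radius $D$ about the origin. When $E$ is smooth, $J$ denotes its duality mapping and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
If $E$ is also 2-uniformly convex, there is $\alpha\in(0,1]$ such that (see [21])
$$\alpha\|x-y\|^2\le\phi(x,y),\qquad x,y\in E. \tag{1.1}$$

A mapping $T:C\to E$ with nonempty fixed point set $F(T)$ is $(k,0)$-*demigeneralized* [19] if $2\langle x-q,Jx-JTx\rangle\ge(1-k)\phi(x,Tx)$ for all $x\in C$ and $q\in F(T)$. For $k\le0$ this implies
$$\phi(q,Tx)\le\phi(q,x),\qquad x\in C,\ q\in F(T), \tag{1.2}$$
and for $k=0$ the two conditions are equivalent.

For a monotone operator $A:C\to E^*$, put
$$\operatorname{Gap}(x)=\sup_{y\in C}\langle x-y,Ay\rangle,\qquad VI(C,A)=\{x\in C:\operatorname{Gap}(x)=0\}.$$
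For continuous $A$, Minty's lemma identifies $VI(C,A)$ with the usual solution set. We assume that it is nonempty and that
$$\|Ax-Ay\|\le L\|x-y\|+M,\qquad x,y\in C, \tag{1.3}$$
where $L,M\ge0$ and $L+M>0$. An *evaluation* at $x\in C$ returns $Ax+\zeta$, where, conditionally on the past,
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2\le\sigma^2. \tag{1.4}$$

A *method* makes $N\ge1$ evaluations and returns a point of $C$. Its choices may depend on earlier answers and on its own random seed. Only evaluations are counted, and all maps in probabilistic statements are assumed measurable.

The Mirror-Prox version [14, 9] of Korpelevich's extragradient method [12] reaches gap $\varepsilon$ with $O(1+Q(\varepsilon))$ evaluations, where
$$Q(\varepsilon)=\frac{LD^2}{\varepsilon}+\frac{(M+\sigma)^2D^2}{\varepsilon^2}.$$
In Hilbert space this order is already necessary for saddle problems [16, 17].

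Many methods seek a solution with a further property. Building on the subgradient extragradient method [4, 5], Khan, Ugwunnadi, Makukula and Abbas [11] proved strong convergence to a point of $F(T)\cap VI(C,A)$ in 2-uniformly convex, uniformly smooth spaces. They included an inertial term to gain speed, but gave no rate. We ask how fast any method for such a problem can be.

**Definition 1.1.** A point $x\in C$ with $\operatorname{Gap}(x)\le\varepsilon$ is an $(\varepsilon,\delta)$-*solution* of

(i) the *side constraint problem*, for a closed convex set $K$ meeting $VI(C,A)$, if $\operatorname{dist}(x,K)\le\delta$;

(ii) the *selection problem*, for a convex 1-Lipschitz function $\psi$ on $E$, if $\psi(x)\le\inf_{VI(C,A)}\psi+\delta$;

(iii) the *common solution problem*, for a $(k,0)$-demigeneralized $T$ with $k\le0$ and $F(T)\cap VI(C,A)\ne\emptyset$, if it is returned together with $z\in C$ such that $\|x-z\|\le\delta$ and $\|z-Tz\|\le\delta$.

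The method knows $K$ and $\psi$ completely. Problem (i) is the case $\psi=\operatorname{dist}(\cdot,K)$ of (ii). It cannot be solved by simply replacing $C$ with $C\cap K$. For example, let $A$ be a quarter turn of the plane, $C$ the unit disc and $K$ a diameter. Every point of $K$ solves the restricted inequality, but only the origin solves the original one.

Rates for selection are known from iterative regularization. With $\delta$ of order $\varepsilon$, Kaushik and Yousefian [10] need $O(\varepsilon^{-4})$ evaluations of a bounded operator. Jalilzadeh, Yousefian and Ebrahimi [8] obtain the same order with noise, and Samadi and Yousefian [18] obtain $O(\varepsilon^{-2})$ for Lipschitz operators. These are the squares of the costs without selection. When the underlying problem is convex minimization, selection costs only a logarithmic factor [23], which suggests that the squaring might be avoidable. We know of no earlier lower bound that decides this.

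In this paper we prove that it is unavoidable. In the spaces and range of accuracies of Corollary 3.1, each of the three problems costs $\Theta(Q(\varepsilon\delta/D))$ evaluations, with exact evaluations assumed for (iii). We also show that saddle problems escape this cost for a known side constraint. When $\delta$ is of order $\varepsilon$, the orders for problem (i) are as follows.

| Operator | No side constraint | Saddle problem with side constraint | Monotone problem with side constraint |
|---|---|---|---|
| Lipschitz, exact | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Bounded or noisy | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |

The main result is the lower bound, Theorem 3.1. Its new ingredient is a monotone map of three variables, which turns an instance that is hard at accuracy $\varepsilon\delta/D$ into one with a side constraint that is hard at accuracy $\varepsilon$.

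## 2. Preliminaries

Constants in $O(\cdot)$ depend only on $\alpha$, and $|\cdot|$ is the Euclidean norm.

**Lemma 2.1** (Alber [1]). *Let $E$ be smooth, strictly convex and reflexive, and let $X\subset E$ be nonempty, closed and convex. For every $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Xx$ on $X$, and*
$$\phi(q,\Pi_Xx)+\phi(\Pi_Xx,x)\le\phi(q,x),\qquad q\in X.$$

The next estimate comes from [14, 9]. We prove it in the form needed here.

**Lemma 2.2.** *Let $E$ be smooth and 2-uniformly convex. Let $X$ be a closed convex set lying within distance $R$ of a point $x_1\in X$, and let $F:X\to E^*$ satisfy (1.3) and (1.4). For every $\gamma>0$, using*
$$O\big(1+LR^2/\gamma+(M+\sigma)^2R^2/\gamma^2\big)$$
*evaluations, one can find and evaluate points $y_1,\dots,y_n\in X$ such that*
$$\rho:=\sup_{y\in X}\frac1n\sum_{i=1}^n\langle y_i-y,Fy_i\rangle\quad\text{satisfies}\quad \mathbb E\rho\le\gamma .$$
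*If $\sigma=0$, the procedure is deterministic.*

*Proof.* Put $V(y,x)=\phi(y-x_1,x-x_1)$, and let $x^+=P_x(g)$ minimize $2\langle\cdot,g\rangle+V(\cdot,x)$ on $X$. The optimality condition gives
$$2\langle x^+-y,g\rangle\le V(y,x)-V(y,x^+)-V(x^+,x),\qquad y\in X. \tag{2.5}$$
Take $\theta>0$ with $2L\theta\le\alpha$, and set $y_i=P_{x_i}(\theta a_i)$ and $x_{i+1}=P_{x_i}(\theta b_i)$. Here $a_i=Fx_i+\xi_i$ and $b_i=Fy_i+\zeta_i$ are evaluations. Two applications of (2.5), together with (1.1) and Young's inequality, yield
$$\begin{aligned}2\theta\langle y_i-y,b_i\rangle&\le V(y,x_i)-V(y,x_{i+1})+\tfrac{\theta^2}{\alpha}\|b_i-a_i\|^2-\alpha\|y_i-x_i\|^2\\&\le V(y,x_i)-V(y,x_{i+1})+\tfrac{4\theta^2}{\alpha}\big(M^2+\|\xi_i\|^2+\|\zeta_i\|^2\big).\end{aligned}$$
For the auxiliary points $v_1=x_1$, $v_{i+1}=P_{v_i}(-\theta\zeta_i)$, we similarly get
$$-2\theta\langle v_i-y,\zeta_i\rangle\le V(y,v_i)-V(y,v_{i+1})+\tfrac{\theta^2}{\alpha}\|\zeta_i\|^2 .$$
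The term $\langle y_i-v_i,\zeta_i\rangle$ does not involve $y$ and has mean zero. Summing therefore gives
$$\mathbb E\rho\le\frac{R^2}{\theta n}+\frac{9\theta(M+\sigma)^2}{2\alpha}.$$
Choose $\theta=\min\{\alpha/(2L),\ \alpha\gamma/(9(M+\sigma)^2)\}$ and $n=\lceil 2R^2/(\theta\gamma)\rceil$. □

The next lemma is a version of the standard argument that hides coordinates from a randomized method [20, 3]. Dvoretzky's theorem was used to transfer lower bounds in [7].

**Lemma 2.3.** *Let $E$ be infinite-dimensional, let $N<m$ be positive integers and let $\tau>0$. There are $d>m$ and $g_0,\dots,g_d\in E^*$ with*
$$\tfrac12|a|\le\Big\|\sum_{i=0}^da_ig_i\Big\|\le|a|,\qquad a\in\mathbb R^{d+1}, \tag{2.6}$$
*that have the following property.*

*Suppose that each injection $\pi:\{1,\dots,m\}\to\{1,\dots,d\}$ is assigned a deterministic oracle $O_\pi$ on the unit ball. Suppose also that there are maps $O_1,\dots,O_N$, independent of $\pi$, such that*
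$$O_\pi(x)=O_r(x,\pi(1),\dots,\pi(r))\quad\text{whenever } |\langle x,g_{\pi(j)}\rangle|\le\tau\text{ for all }j\ge r. \tag{2.7}$$
*Then for every method with $N$ calls there is $\pi$ for which, with probability at least $9/10$, the output $x$ satisfies $|\langle x,g_{\pi(j)}\rangle|\le\tau$ for all $j>N$.*

*Proof.* Choose $d\ge m+10(N+1)m\tau^{-2}$. Dvoretzky's theorem [6], applied in $E^*$, gives (2.6). If $\|x\|\le1$, then $\sum_i\langle x,g_i\rangle^2\le1$, so $|\langle x,g_i\rangle|>\tau$ for at most $\tau^{-2}$ indices $i$.

Draw $\pi$ uniformly at random and run the method, answering its $r$th call by $O_r$. Let $x_1,\dots,x_N$ be the queries and $x_{N+1}$ the output. The point $x_r$ is determined by the seed and $\pi(1),\dots,\pi(r-1)$. Given these, each $\pi(j)$ with $j\ge r$ is uniform on at least $d-m$ indices.

By a union bound, with probability at least $9/10$ we have $|\langle x_r,g_{\pi(j)}\rangle|\le\tau$ for all $r\le N+1$ and $j\ge r$. On this event, (2.7) shows inductively that the run coincides with the run on $O_\pi$. Averaging over $\pi$ finishes the proof. □

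## 3. Main results

For $s>0$ let $h_s(v)=\operatorname{sign}(v)\max\{|v|-s,0\}$. We write $\Delta$ for the difference between the values of a quantity at two points. Since $h_s$ is nondecreasing and 1-Lipschitz,
$$\Delta h_s(v)\,\Delta v\ge(\Delta h_s(v))^2. \tag{3.8}$$

**Lemma 3.4.** *Define $G:\mathbb R^3\to\mathbb R^3$ by*
$$G(a,b,c)=(p,\ 1+b-p+q,\ q),\qquad q=h_{0.1}(c),\quad p=h_{0.1}(a-q).$$

(i) *$G$ is monotone and 3-Lipschitz.*

(ii) *$G(1.1,0,0)=(1,0,0)$, and $G(a,b,c)=(0,1+b,0)$ if $|a|,|c|\le0.1$.*

(iii) *Let $\lambda\ge2$ and $y_\lambda=(1.1,-\lambda,\lambda+0.1)$. If $|a|,|c|\le0.1$ and $b\ge-0.1$, then*
$$\big\langle (a,b,c)-y_\lambda,\ G(y_\lambda)-(1,0,0)\big\rangle\ge0.4\lambda .$$

*Proof.* By (3.8), $\Delta p\,\Delta a\ge(\Delta p)^2+\Delta p\,\Delta q$ and $\Delta q\,\Delta c\ge(\Delta q)^2$. Hence
$$\langle\Delta(a,b,c),\Delta G\rangle\ge\tfrac12\big[(\Delta b+\Delta q)^2+(\Delta p-\Delta b)^2+(\Delta p+\Delta q)^2\big]\ge0 .$$
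The components of $\Delta G$ are bounded in absolute value by $|\Delta a|+|\Delta c|$, $|\Delta a|+|\Delta b|+2|\Delta c|$ and $|\Delta c|$. So the Lipschitz constant is at most $\sqrt{2+6+1}=3$. Part (ii) follows by substitution.

For (iii), $G(y_\lambda)=(1.2-\lambda,\lambda-0.2,\lambda)$. The terms in $\lambda^2$ cancel, and the inner product equals
$$(\lambda-0.2)(1.1-a+b)+\lambda(c-0.3)\ \ge\ 0.9(\lambda-0.2)-0.4\lambda\ \ge\ 0.4\lambda .\qquad\square$$

We shall attach $G$ to three operators that reveal their coordinates slowly. They adapt three familiar devices: a chain of differences (compare [17]), the maximum function of [16], and the rarely informative oracle of [2].

**Lemma 3.5.** *Let $N\ge1$, $\beta>0$ and $e=N^{-1/2}(e_{N+1}+\dots+e_{2N})\in\mathbb R^{2N}$. For all sufficiently small $\tau>0$ there are a continuous monotone map $B$ on $\mathbb R^{2N}$, an unbiased oracle for $B$, and a point $w^*$ such that*
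$$|w^*|\le\tfrac13,\qquad\langle e,w^*\rangle=0.11,\qquad Bw^*=-\beta e. \tag{3.9}$$
*Except on an event of probability at most $1/(10N)$, drawn independently at each call, the oracle returns $B^0w$. Here $B^0$ is a fixed map such that, for $r\le N$,*
$$|w_j|\le\tau\ \ (j\ge r)\quad\Longrightarrow\quad B^0w=B^0(w_1,\dots,w_r,0,\dots,0)\in\operatorname{span}(e_1,\dots,e_r). \tag{3.10}$$
*Moreover, any one of the following can be arranged:*

(a) *the oracle is exact and $B$ is $20N\beta$-Lipschitz;*

(b) *the oracle is exact and $|Bw|\le\beta\sqrt N$ for all $w$;*

(c) *$B$ is constant and the oracle has variance at most $10N\beta^2$.*

*Proof.* (a) For a constant $v_0$ to be chosen, put
$$v_j=v_{j-1}+h_{2j\tau}(w_j-v_{j-1}),\qquad (Bw)_j=10N\beta(v_j-v_{j-1}),\qquad B^0=B .$$
For two arguments let $d_j=\Delta v_j-\Delta v_{j-1}$. By (3.8) and $\Delta v_0=0$,
$$\sum_jd_j\Delta w_j\ge\sum_jd_j\Delta v_j=\tfrac12|d|^2+\tfrac12(\Delta v_{2N})^2 .$$
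Thus $B$ is monotone and $|d|\le2|\Delta w|$, which gives the Lipschitz bound.

If $|w_j|\le\tau$ for $j\ge r$, then $|v_r|\le(2r+1)\tau$. Hence $|w_j-v_r|\le2j\tau$, and inductively $v_j=v_r$, for all $j>r$. This proves (3.10).

Take $w_j^*=v_0$ for $j\le N$ and
$$w_j^*=v_0-\frac{j-N}{10N^{3/2}}-2j\tau\qquad(j>N).$$
Then $Bw^*=-\beta e$. Choose $v_0$ so that $\langle e,w^*\rangle=0.11$. For small $\tau$, the coordinates of $w^*$ lie in an interval of length $0.11/\sqrt N$ containing $0.11/\sqrt N$. Therefore $|w^*|\le0.22\sqrt2<1/3$.

(b) Let $P$ be the Euclidean projection onto $\{\mu\ge0:\sum_j\mu_j\le1\}$. Put $a_j=a_0-3j\tau$ and
$$Bw=B^0w=-\beta\sqrt N\,P\big((a-w)/\tau\big).$$
This map is continuous, monotone and bounded as required.

Suppose that $|w_j|\le\tau$ for $j\ge r$. Then the $r$th entry of $v=(a-w)/\tau$ exceeds every later entry by at least 1. We have $(Pv)_j=\max\{v_j-\nu,0\}$ for some $\nu$, and $(Pv)_r\le1$. So the later entries of $Pv$ vanish, and $Pv$ is determined by $v_1,\dots,v_r$. This gives (3.10).

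For $w^*=a-\tau e/\sqrt N$ we have $Bw^*=-\beta e$. Choose $a_0$ so that $\langle e,w^*\rangle=0.11$. Then $|w^*|\to0.11\sqrt2<1/3$ as $\tau\to0$.

(c) Take $B\equiv-\beta e$, $w^*=0.11e$ and $B^0=0$. The oracle returns $-10N\beta e$ with probability $1/(10N)$, and zero otherwise. □

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $E$ be any infinite-dimensional real Banach space, and let $C$ be its ball of radius $D$. Suppose that*
$$0<\frac{120\varepsilon}{LD+M}\le\delta\le\frac D{200},\qquad 1\le N\le c_0\,Q(\varepsilon\delta/D).$$
*Then there is a nonzero $g_0\in E^*$ with $\|g_0\|\le1$, defining a half-space $K=\{x:\langle x,g_0\rangle\ge0\}$, such that the following holds.*

*For every randomized method with $N$ evaluations, there are a continuous monotone operator $A$ and an oracle satisfying (1.3) and (1.4) such that:*

(i) *$A$ has a zero in $C\cap K$;*

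(ii) *with probability at least $4/5$, the output $x$ satisfies $\operatorname{Gap}(x)\ge2\varepsilon$ or $\langle x,g_0\rangle<-\delta$.*

*Proof.* Replacing $A$ by $x\mapsto D\,A(Dx)$ changes $(D,L,M,\sigma,\varepsilon,\delta)$ into $(1,LD^2,MD,\sigma D,\varepsilon,\delta/D)$. So we may assume that $D=1$.

Put $\beta=5000\varepsilon\delta$. If $c_0$ is small enough, at least one of
$$N\le\frac L{40\beta},\qquad N\le\frac{M^2}{16\beta^2},\qquad N\le\frac{\sigma^2}{10\beta^2}$$
holds. Take $B$ from the corresponding case of Lemma 3.5, with $\tau\le\min\{\delta,0.01/\sqrt N\}$. Then $B$ satisfies (1.3) with constants $L/2$ and $M/2$, and its oracle satisfies (1.4).

**Step 1: the Euclidean operator.** For $\xi=(w,u,t)\in\mathbb R^{2N}\times\mathbb R\times\mathbb R$, put
$$\Lambda\xi=\Big(10\langle e,w\rangle,\ \frac u{10\delta},\ \frac t{10\delta}\Big),\qquad F\xi=(Bw,0,0)+\frac\beta{10}\Lambda^*G(\Lambda\xi).$$
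The map $F$ is continuous and monotone.

Since $\|\Lambda\|=1/(10\delta)$, the second summand has Lipschitz constant at most $15\varepsilon/\delta\le(L+M)/8$. If $L\ge M$, this constant is at most $L/4$. If $L<M$, any two values of that summand on the unit ball differ by at most $M/2$. In either case $F$ satisfies (1.3) on the unit ball.

For $\xi^*=(w^*,0,0)$, Lemma 3.4(ii) and (3.9) give
$$F\xi^*=(-\beta e+\beta e,0,0)=0 .$$

**Step 2: a point that witnesses a large gap.** Let
$$\eta=(w^*,-0.1,\,0.1+\delta),\qquad\lambda=1/(100\delta)\ge2 .$$
Then $|\eta|<1/2$ and $\Lambda\eta=y_\lambda$. The points $\eta$ and $\xi^*$ have the same $w$-component, so
$$F\eta=\frac\beta{10}\Lambda^*\big(G(y_\lambda)-(1,0,0)\big).$$
Suppose that $\xi$ satisfies
$$|w_j|\le\tau\ \ (j>N),\qquad|t|\le\tau,\qquad u\ge-\delta. \tag{3.11}$$
Then Lemma 3.4(iii) applies to $\Lambda\xi$ and gives
$$\langle\xi-\eta,F\eta\rangle\ge0.04\beta\lambda=2\varepsilon. \tag{3.12}$$

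**Step 3: transfer to $E$.** Take $g_0,\dots,g_d$ from Lemma 2.3 with $m=2N+1$. They do not depend on the method. For an injection $\pi$, define $U_\pi x=(w,u,t)$ by
$$w_j=\langle x,g_{\pi(j)}\rangle,\qquad u=\langle x,g_0\rangle,\qquad t=\langle x,g_{\pi(m)}\rangle .$$
Let $A_\pi=U_\pi^*FU_\pi$, and transfer the oracle in the same way. By (2.6), $\|U_\pi\|\le1$. Hence $A_\pi$ is continuous and monotone, and (1.3) and (1.4) hold.

Also $\|U_\pi^*a\|\ge|a|/2$, so $U_\pi(C)$ contains the open Euclidean ball of radius $1/2$. In particular, $\xi^*$ and $\eta$ have preimages in $C$. The first is a zero of $A_\pi$ in $K$, which proves (i). The second shows, by (3.12), that $\operatorname{Gap}(x)\ge2\varepsilon$ whenever $U_\pi x$ satisfies (3.11).

**Step 4: the last coordinates stay hidden.** Let $O_\pi$ be obtained from $A_\pi$ by replacing $B$ with $B^0$. Suppose that $r\le N$ and $|\langle x,g_{\pi(j)}\rangle|\le\tau$ for all $j\ge r$. By (3.10) and Lemma 3.4(ii),
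$$O_\pi(x)=\sum_{j\le r}\big(B^0(w_1,\dots,w_r,0,\dots,0)\big)_j\,g_{\pi(j)}+50\varepsilon\Big(1+\frac u{10\delta}\Big)g_0. \tag{3.13}$$
This is condition (2.7). Thus, for some $\pi$, the output of the run on $O_\pi$ satisfies the first two conditions of (3.11) with probability at least $9/10$.

With probability at least $9/10$, none of the $N$ calls is exceptional, and then the actual run coincides with that run. Step 3 now gives (ii). □

We turn to upper bounds. Part (i) below is the known regularization argument [10, 8, 18], written in our setting. Part (ii) uses accuracy certificates in the sense of [15], and needs neither continuity nor demiclosedness of $T$.

**Theorem 3.2.** *Let $E$ be smooth and 2-uniformly convex, let $A$ be monotone, and assume (1.3) and (1.4). Suppose that $0<\varepsilon/(LD+M)\le\delta\le D$.*

(i) *An $(\varepsilon,\delta)$-solution of the selection problem can be found with probability at least $3/4$ using $O(Q(\varepsilon\delta/D))$ evaluations.*

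(ii) *If $\sigma=0$, an $(\varepsilon,\delta)$-solution of the common solution problem can be found deterministically, using $O(Q(\varepsilon\delta/D))$ evaluations of $A$ and $O(D^2/\delta^2)$ evaluations of $T$.*

*Proof.* Put $\gamma=\varepsilon\delta/(4D)$. Treating the cases $LD\ge M$ and $LD<M$ separately, we find
$$1\le D^2/\delta^2\le4Q(\varepsilon\delta/D). \tag{3.14}$$

(i) Apply Lemma 2.2 on $C$, with accuracy $\gamma/4$, to $A+\mu\psi'$. Here $\mu=\varepsilon/(4D)$ and $\psi'$ selects subgradients of $\psi$. This increases $M$ by at most $2\mu$, which adds $O(D^2/\delta^2)$ to the order of the count. By (3.14), the count is as stated.

Since $\rho\ge0$, Markov's inequality gives $\rho\le\gamma$ with probability at least $3/4$. Let $x$ be the mean of the $y_i$. Monotonicity and convexity give
$$\langle x-y,Ay\rangle+\mu(\psi(x)-\psi(y))\le\rho,\qquad y\in C .$$
So, when $\rho\le\gamma$, we have $\operatorname{Gap}(x)\le\gamma+2\mu D\le\varepsilon$. For $p\in VI(C,A)$, each $\langle y_i-p,Ay_i\rangle$ is nonnegative. Hence $\mu(\psi(x)-\psi(p))\le\gamma=\mu\delta$.

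(ii) Start with $z_0=\Pi_C0$. Given $z_j$, proceed as follows.

1. If $\|z_j-Tz_j\|>\delta$, put $H_j=\{q:\phi(q,Tz_j)\le\phi(q,z_j)\}$.
2. Otherwise, apply Lemma 2.2 to $A$ on $X_j=\{y\in C:\|y-z_j\|\le\delta\}$, with accuracy $\gamma$ and $R=\delta$. Form the affine function $\ell_j(y)=\frac1n\sum_i\langle y_i-y,Ay_i\rangle$. If $\sup_C\ell_j\le\varepsilon$, return the mean $x$ of the $y_i$ and $z=z_j$. If not, put $H_j=\{q:\ell_j(q)\ge0\}$.
3. Put $z_{j+1}=\Pi_{C\cap H_j}z_j$.

Monotonicity gives $\operatorname{Gap}(x)\le\sup_C\ell_j$, so a returned pair is an $(\varepsilon,\delta)$-solution. Each $H_j$ is defined by an affine inequality and contains every common solution. We claim that
$$\phi(q,z_j)\ge\alpha\delta^2/4,\qquad q\in C\cap H_j. \tag{3.15}$$

In case 1 this follows from
$$\delta<\|q-z_j\|+\|q-Tz_j\|\le2\sqrt{\phi(q,z_j)/\alpha}.$$
In case 2, choose $y\in C$ with $\ell_j(y)>\varepsilon$. If $\|q-z_j\|\le\delta/2$, then $q+\frac\delta{4D}(y-q)$ lies in $X_j$, and $\ell_j$ exceeds $\gamma$ there. This contradicts Lemma 2.2, so (3.15) follows from (1.1).

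For a common solution $p$, Lemma 2.1 now gives
$$\phi(p,z_0)\le D^2,\qquad \phi(p,z_{j+1})\le\phi(p,z_j)-\alpha\delta^2/4 .$$
Thus there are at most $1+4D^2/(\alpha\delta^2)$ passes. Each uses one evaluation of $T$ and $O(1+L\delta^2/\gamma+M^2\delta^2/\gamma^2)$ evaluations of $A$. Multiplying these bounds and using (3.14) completes the proof. □

**Corollary 3.1.** *Let $E$ be infinite-dimensional, smooth and 2-uniformly convex, and let $C$ be its ball of radius $D$. Suppose that $0<120\varepsilon/(LD+M)\le\delta\le D/400$. For each problem in Definition 1.1, with $\sigma=0$ in problem (iii), the worst-case number of evaluations of $A$ needed for success probability $3/4$ is*
$$\Theta\Big(\frac{LD^3}{\varepsilon\delta}+\frac{(M+\sigma)^2D^4}{\varepsilon^2\delta^2}\Big).$$

*Proof.* Theorem 3.2 gives the upper bounds. For the lower bounds in (i) and (ii), use Theorem 3.1 with its half-space $K$ and with $\psi=-\langle\cdot,g_0\rangle$, respectively.

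For (iii), take $T=\Pi_K|_C$, which is $(0,0)$-demigeneralized by Lemma 2.1. Every $(\varepsilon,\delta)$-solution is then within $2\delta$ of $K$, and we apply Theorem 3.1 with $2\delta$ in place of $\delta$. □

We now consider saddle problems. Let $E=E_1\oplus_2E_2$ be smooth and 2-uniformly convex, and let $C=C_1\times C_2$. Let $f$ be convex-concave on $C$. Its *saddle operator* is $A=(A_1,A_2)$, where $A_1(x,y)$ and $A_2(x,y)$ are subgradients of $f(\cdot,y)$ at $x$ and of $-f(x,\cdot)$ at $y$.

For $z=(x,y)$ and $z'=(x',y')$, put $\Phi(z,z')=f(x,y')-f(x',y)$. The subgradient inequalities give
$$\operatorname{Gap}(z)\le\sup_{z'\in C}\Phi(z,z').$$
So saddle points belong to $VI(C,A)$. The converse follows by testing the variational inequality along segments in each variable. The next result rests on the classical fact that $\Phi$ is itself convex-concave.

**Theorem 3.3.** *In this setting, let the saddle operator $A$ satisfy (1.3) and (1.4), and let $\varepsilon>0$.*

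(i) *If a known closed convex set $K$ meets $VI(C,A)$, then $O(1+Q(\varepsilon))$ evaluations give a point $z\in C\cap K$ with $\operatorname{Gap}(z)\le\varepsilon$, with probability at least $3/4$.*

(ii) *Suppose that $\sigma=0$, that evaluations also return the value of $f$, and that $0<\delta\le D$. Then $O\big((1+Q(\varepsilon))\log(4D/\delta)\big)$ evaluations give an $(\varepsilon,\delta)$-solution of the selection problem.*

*Proof.* (i) On $(C\cap K)\times C\subset E\oplus_2E$, define $F=(F',F'')$ by
$$F'(z,z')=(A_1(x,y'),A_2(x',y)),\qquad F''(z,z')=(A_1(x',y),A_2(x,y')).$$
One evaluation of $F$ takes two evaluations of $A$. The map $F$ satisfies (1.3) and (1.4) with constants $L$, $\sqrt2M$ and $\sqrt2\sigma$.

Apply Lemma 2.2 with accuracy $\varepsilon/4$ to obtain points $Z_i=(z_i,z_i')$. Let $z\in C\cap K$ be the mean of the $z_i$. Since $\Phi$ is convex-concave,
$$\operatorname{Gap}(z)\le W:=\sup_{z'\in C}\frac1n\sum_i\big[\Phi(Z_i)+\langle z_i'-z',F''Z_i\rangle\big].$$
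For a saddle point $p\in K$ we have $\Phi(p,z_i')\le0$, and hence $\Phi(Z_i)\le\langle z_i-p,F'Z_i\rangle$. Thus $0\le W\le\rho$, and Markov's inequality proves (i).

(ii) Write $\psi^*=\inf_{VI(C,A)}\psi$, and run (i) with $K=\{\psi\le a\}$. Call the level $a$ successful if $C\cap K\ne\emptyset$ and $W\le\varepsilon$. This can be checked, because the values of $f$ determine $W$.

A successful level supplies a point with gap at most $\varepsilon$ and $\psi\le a$. An unsuccessful level satisfies $a\le\psi^*$, by the deterministic case of (i).

Fix $z_0\in C$ and bisect the interval $[\psi(z_0)-2D,\psi(z_0)+2D]$. Its lower end is at most $\psi^*$ and its upper end is successful. Both properties are preserved, and $\lceil\log_2(4D/\delta)\rceil$ halvings reduce the length to at most $\delta$. □

Bisection on the level is used in the same way for convex minimization in [23].

## 4. Example

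Theorem 3.3 concerns the gap. For the residual $\|Az\|$, anchored extragradient steps achieve the rate $O(LD/N)$ on smooth saddle problems in Hilbert space [22]. We show that one linear side constraint rules out this rate for deterministic methods.

**Example 4.1.** Let $z=(u,x;y)$ range over $(\mathbb R\oplus_2\ell_2)\oplus_2\ell_2$, and let $K=\{u\ge0\}$. Fix a deterministic method with $N$ unrestricted gradient queries, and put $s=D/\sqrt{10(N+1)}$. There is a convex-concave function with $L$-Lipschitz gradient, having a saddle point in $K$ of norm $D$, for which the output satisfies
$$\operatorname{dist}(z,K)>s\quad\text{or}\quad\|Az\|\ge Ls/3 .$$

*Proof.* By scaling, take $s=1$ and $L=3$. Put $n=N+1$ and
$$S(u,v)=\max\big\{a(u+2)+bv-\tfrac12(a^2+b^2):\ a,b\ge0,\ a+b\le1\big\}.$$
This function is convex, and $\nabla S(u,v)$ is the projection of $(u+2,v)$ onto the indicated triangle. Hence
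$$\partial_vS(u,0)=0\ \text{ for all }u,\qquad\partial_uS(u,0)=1\ \text{ for }u\ge-1,\qquad\nabla S(0,3)=(0,1).$$

For orthonormal $p_1,\dots,p_n\in\ell_2$, write $x_j=\langle x,p_j\rangle$, $y_j=\langle y,p_j\rangle$ and $x_0=3$. Define
$$f(u,x;y)=S(u,x_n)-\sum_{j=1}^ny_j(x_j-x_{j-1}).$$
Its gradient is 3-Lipschitz. It vanishes at $(0,3\sum_jp_j;\sum_jp_j)$, a point of $K$ with norm $\sqrt{10n}=D$.

If $x_j=y_j=0$ for all $j\ge r$, where $r\le n$, then the gradient involves only $p_1,\dots,p_r$. Regard the output as query number $n$. We may therefore choose $p_r$ after seeing query $r$, orthogonal to the earlier $p_j$ and to the $\ell_2$-components of the first $r$ queries. The output then has $x_n=0$. So either $u<-1$ or $\partial_uf=1$ there. □

**Remark 4.1.**

(i) Corollary 3.1 shows that the orders $\varepsilon^{-4}$ and $\varepsilon^{-2}$ obtained in [10, 8, 18] cannot be improved independently of the dimension on the classes (1.3)–(1.4). This holds even for a linear selection criterion.

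(ii) If $M=0$, the operators of Theorem 3.1 are monotone and $L$-Lipschitz on all of $E$. Enlarging $d$ in Lemma 2.3 permits queries in any ball fixed beforehand. The bound therefore also covers schemes such as those of [4, 5, 11], which evaluate $A$ outside $C$, provided that their queries stay in such a ball. No choice of inertia or anchor improves the order.

(iii) If $\sigma=0$, Theorem 3.1 remains true when a query reveals the germ of $A$ at the query point, including any derivatives and their adjoints. Indeed, if Lemma 2.3 is used with $\tau/2$, then (3.13) holds on a neighbourhood of the query.

(iv) Under the assumptions of Corollary 3.1, the number of evaluations of $T$ in Theorem 3.2(ii) also has optimal order. Take $A=0$ and the vector $a$ of Lemma 3.5(b), with $w_j(x)=\langle x,g_{\pi(j)}\rangle$. Let $Tx$ be the generalized projection of $x$ onto $\{q:w_j(q)\ge a_j\}$, where $j$ is the least index maximizing $a_j-w_j(x)$. Then $F(T)\neq\emptyset$, and (1.2) and (2.7) hold. By Lemma 2.3, for small $\tau$ and some $\pi$, the point $z$ returned after $N$ calls satisfies
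$$\|z-Tz\|\ge a_{N+1}-\tau\ge1/(10\sqrt N)$$
with probability at least $9/10$.

## References

[1] Alber, Y. I., *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15–50

[2] Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N. and Woodworth, B., *Lower bounds for non-convex stochastic optimization*, Math. Program., **199** (2023), 165–214

[3] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A., *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), 71–120

[4] Censor, Y., Gibali, A. and Reich, S., *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148** (2011), 318–335

[5] Chidume, C. E. and Nnakwe, M. O., *Convergence theorems of subgradient extragradient algorithm for solving variational inequalities and a convex feasibility problem*, Fixed Point Theory Appl., **2018**, Art. 16

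[6] Dvoretzky, A., *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123–160

[7] Guzmán, C. and Nemirovski, A., *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31** (2015), 1–14

[8] Jalilzadeh, A., Yousefian, F. and Ebrahimi, M., *Stochastic approximation for estimating the price of stability in stochastic Nash games*, ACM Trans. Model. Comput. Simul., **34** (2024)

[9] Juditsky, A., Nemirovski, A. and Tauvel, C., *Solving variational inequalities with stochastic mirror-prox algorithm*, Stoch. Syst., **1** (2011), 17–58

[10] Kaushik, H. D. and Yousefian, F., *A method with convergence rates for optimization problems with variational inequality constraints*, SIAM J. Optim., **31** (2021), 2171–2198

[11] Khan, A. R., Ugwunnadi, G. C., Makukula, Z. G. and Abbas, M., *Strong convergence of inertial subgradient extragradient method for solving variational inequality in Banach space*, Carpathian J. Math., **35** (2019), 327–338

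[12] Korpelevich, G. M., *An extragradient method for finding saddle points and for other problems*, Ekon. Mat. Metody, **12** (1976), 747–756

[13] Minty, G. J., *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346

[14] Nemirovski, A., *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15** (2004), 229–251

[15] Nemirovski, A., Onn, S. and Rothblum, U. G., *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., **35** (2010), 52–78

[16] Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983

[17] Ouyang, Y. and Xu, Y., *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., **185** (2021), 1–35

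[18] Samadi, S. and Yousefian, F., *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim., **35** (2025), 369–399

[19] Takahashi, W., Wen, C. F. and Yao, J. C., *Strong convergence theorem by shrinking projection method for new nonlinear mappings in Banach spaces and applications*, Optimization, **66** (2017), 609–621

[20] Woodworth, B. and Srebro, N., *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016)

[21] Xu, H. K., *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138

[22] Yoon, T. and Ryu, E. K., *Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm*, Proc. 38th International Conference on Machine Learning, 2021

[23] Zhang, H., Chen, L., Xu, J. and Zhang, J., *Functionally constrained algorithm solves convex simple bilevel problems*, Adv. Neural Inf. Process. Syst., **37** (2024)
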